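# A Lower Bound for the Drift of Row Action Methods along a Manifold of Solutions

Claude

*Autonomous unpublished manuscript*

**Summary.** Meyn proved local convergence of the Kaczmarz-Newton method for consistent nonlinear equations with a Jacobian of constant rank. We show that this result, unlike its linear counterpart, does not survive arbitrarily small inconsistencies, and that no order of the equations prescribed in advance repairs it. For every $m\ge8$ we construct an analytic system of $m$ equations of constant rank with a circle of solutions. Let any control be prescribed, and let the relaxation parameters of its $k$-th sweep lie in $[\omega_k,1]$. If $\sum\omega_k^3=\infty$, then for a suitable numbering of the equations and arbitrarily small data errors the iterates wind around the circle forever. The exponent 3 is sharp.

We also show that every stationary method of the class considered, with at least $2d+3$ equations, can be made to drift along any bounded smooth vector field on $R^d$. An example from ultrasound tomography, with specially chosen basis functions, is given.

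*Subject Classifications:* AMS 65H10, 65F10.

## 1. Introduction

Consider the equations $F(x)=y$, where $F=(f_1,\dots,f_m)$ is smooth on an open set $D\subset R^n$ and

$$\operatorname{rank}F' \text{ is constant},\qquad \nabla f_i\ne0\quad(1\le i\le m).\tag{1.1}$$

The set $E=\{u\mid F(u)=0\}$ is assumed to be nonempty. It is then a manifold. The small vector $y$ represents errors in the data. A row action method treats one equation at a time, the basic example being the Kaczmarz-Newton step

$$x\to x+\omega Z_i(x),\qquad Z_i=-(f_i-y_i)\|\nabla f_i\|^{-2}\nabla f_i.\tag{1.2}$$

For linear equations, Tanabe [20] proved that cyclic sweeps converge whether or not a solution exists. The component of the iterate along $E$ never changes, and under-relaxation brings the limit close to a weighted least squares solution (Censor, Eggermont and Gordon [5]).

Meyn [14, Th. 3.2, 4.1] extended the consistent case to nonlinear equations. In particular, under (1.1) and for $y=0$, $0<\omega<2$, cyclic sweeps converge locally to a point of $E$. He applied the method to tomographic data, which are noisy. This raises the question whether the inconsistent case extends too, possibly with a better order of the equations or with decreasing relaxation. The later results known to us assume consistency [7], skip equations with small residuals and stop early [8], or presuppose a fixed point of the sweep [12].

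In Sect. 2 we construct a system and an angle function which no step with $0<\omega\le1$ can decrease. For any prescribed control, data errors of size $\varepsilon$ and relaxation parameters in $[\omega,1]$, each sweep increases the angle by at least $\varepsilon^2\omega^3/33$, except for a fraction at most $8/m$ of the numberings of the equations. Section 3 treats stationary methods, including over-relaxed ones. In Sect. 4 we show that a symmetric method converges locally under (1.1) if $\sum\omega_k^3<\infty$. For the cyclic method with $\omega_k\to0$, the exact condition for local convergence on all systems (1.1) is $\sum\omega_k^2<\infty$. The last section returns to tomography.

The closest earlier work concerns stochastic gradient descent. Damian, Ma and Lee [6] observed that suitably designed random noise can drive it around a circle of minimizers, and Li, Wang and Arora [11] proved this for the limiting flow. Beneventano [3] computed the mean drift under random reshuffling. These papers analyse particular sampling rules, whereas our bound is nonasymptotic and holds for every control.

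The mechanism, a displacement proportional to the area of a small loop, is the familiar geometric phase [4]. Lytchak and Petrunin [13] obtained nonconvergent cyclic projections in a Hadamard space, and the lack of a variational principle for projection cycles is shown in [2]. The exponent 3 resembles the order barrier for splitting methods with positive steps [18]. That barrier concerns local errors, which might cancel over many sweeps. The monotone angle excludes such cancellation.

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the Euclidean inner product and norm, $A^*$ for the adjoint, and $t_\pm=\max(\pm t,0)$. Smooth means $C^\infty$. The iterate after $k$ sweeps is $x^k$, and $u(x)$ is the point of $E$ nearest to $x$.

## 2. Drift under an Arbitrary Control

Let $\varphi$ be the polar angle about the third axis of $R^3$. Let $E$ be the circle of points $u_\varphi=(\cos\varphi,\sin\varphi,0)$, and put

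$$\nu(\varphi,\alpha)=\cos\alpha\;u_\varphi+\sin\alpha\;(0,0,1).$$

For small $|s|$, the points $u_\varphi+s\,\nu(\varphi,\varphi+\gamma+\pi/2)$ form a closed twisted band $S_\gamma$. Let $f$ and $h$ be the signed distances from $S_0$ and $S_{\pi/3}$. They are analytic near $E$. Their gradients $a=\nabla f$ and $b=\nabla h$ are unit vector fields whose integral curves are straight lines. We choose the signs so that

$$a=\nu(\varphi,\varphi),\qquad b=\nu(\varphi,\varphi+\pi/3)\qquad\text{on }E.$$

Near $E$ the functions $\varphi,f,h$ are coordinates. Let $D$ be a tube $|f|+|h|<\text{const}$, so thin that

$$1/3\le(a,b)\le2/3\quad\text{in }D.\tag{2.1}$$

An *$f$-step* with target $c$ and parameter $\omega\in(0,1]$ moves a point along its $a$-line until $f-c$ has been multiplied by $1-\omega$. An *$h$-step* is defined in the same way with $h$ and $b$. For these two functions the Newton step (1.2), the relaxed exact projection and a step along the gradient flow all have this form. By (2.1), a step which changes one of $f,h$ by $t$ changes the other by an amount between $t/3$ and $2t/3$.

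**Lemma 2.1.** *If $D$ is thin enough, there are smooth functions $\psi$ and $\kappa$ on $D$, with $\psi=0$ on $E$ and $3\le\kappa\le4$, such that $\Phi=\varphi+\psi$ satisfies*

$$\partial_a\Phi=0,\qquad\partial_b\Phi=-\kappa h.\tag{2.2}$$

*Proof.* The field $e=a-(a,b)b$ is tangent to the surface $h=0$ and transversal to $E$ within it. Put $\Phi=\varphi$ on $E$, and extend $\Phi$ to this surface as a constant along the integral curves of $e$. By (2.1) the $a$-lines are transversal to the surface. Extend $\Phi$ to a neighbourhood of $E$ as a constant along them.

Then $\partial_a\Phi=0$. On $h=0$ we have $0=\partial_e\Phi=-(a,b)\partial_b\Phi$. Hence $\partial_b\Phi=-\kappa h$ with a smooth $\kappa$. On $E$, the gradient of $\Phi$ is orthogonal to $a$ and $b$ and equals the unit tangent $T$. Therefore, on $E$,

$$-\frac\kappa2=(\partial_a\partial_b-\partial_b\partial_a)\Phi=(h''a-f''b,T)=\Big(a,\frac{db}{d\varphi}\Big)-\Big(b,\frac{da}{d\varphi}\Big)=-2\sin\frac\pi3 .$$

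Thus $\kappa=2\sqrt3$ on $E$, and the bounds follow by continuity. □

The angles $\varphi$ and $\Phi$ are continued along the path of the iterates. By (2.2), an $f$-step leaves $\Phi$ unchanged, whatever its target. An $h$-step with target 0, starting at $|h|=H$, changes $\Phi$ by an amount $\Delta\Phi$ with

$$\tfrac32\,\omega H^2\le\tfrac32\,\omega(2-\omega)H^2\le\Delta\Phi\le4\omega H^2.\tag{2.3}$$

**Lemma 2.2.** *For every sufficiently small $R>0$ there is a compact neighbourhood $U\subset\{|f|+|h|\le5R\}$ of $E$ which cannot be left by an $h$-step with target 0 or by an $f$-step with target $|c|\le R/2$.*

*Proof.* Let $q(x)=h(x-f(x)a(x))$. Near $E$ we have $\partial_aq=0$ and $|h-q|\le\frac23|f|$. We also have $\partial_bq>0$ there, since $\partial_bq=3/4$ on $E$. Choose $R$ so that these relations hold on $\{|f|+|h|\le6R\}\subset D$, and put

$$U=\{|q|\le4R,\ |f|+|h|\le5R\}.$$

Along an $h$-step, $|f|+|h|$ decreases. If $h>0$, then $q$ decreases as well, but $q\ge-\frac23|f|>-4R$. The case $h<0$ is symmetric.

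Along an $f$-step, $q$ is constant. Where $|f|>R/2$, the sum $|f|+|h|$ decreases. Where $|f|\le R/2$, it is at most $R/2+4R+R/3<5R$. □

For each pair $J=\{j_1<j_2\}\subset\{1,\dots,m\}$ consider the system

$$f=\varepsilon\ \ (\text{equation }j_1),\qquad f=-\varepsilon\ \ (\text{equation }j_2),\qquad h=0\ \ (\text{all others}).\tag{2.4}$$

These systems differ only in the numbering of the equations. They satisfy (1.1) with rank 2, and for $\varepsilon=0$ their solution set is $E$.

A *control* is an infinite sequence of indices divided into consecutive finite blocks, called sweeps, each of which contains every index at least once. Any sequence in which every index occurs infinitely often can be divided in this way.

**Theorem 2.3.** *Let $m\ge8$, let $R$ and $U$ be as in Lemma 2.2, and let $0<\varepsilon\le R/2$. Apply the same control to each of the $m(m-1)/2$ systems (2.4), starting anywhere in $U$. Suppose that all parameters used in the $k$-th sweep lie in $[\omega_k,1]$, $\omega_k>0$. They may depend on $J$ and on the iterates. Then:*

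(a) *The iterates stay in $U$, and $\Phi$ never decreases.*

(b) *For each $k$, and for all but at most $4m-7$ pairs $J$,*

$$\Phi(x^k)-\Phi(x^{k-1})\ge\varepsilon^2\omega_k^3/33.\tag{2.5}$$

(c) *If $\sum\omega_k^3=\infty$, then $\varphi\to\infty$ for all but at most $4m-7$ pairs $J$. If, in addition, every sweep has at most $L$ steps and $100R^2L\le\pi$, then $\{x^k\}$ does not converge for these $J$.*

*Proof.* (a) follows from Lemma 2.2, (2.2) and (2.3).

(b) Fix the sweep and write $\omega=\omega_k$. Choose $m-2$ indices different from its first and its last index, and call them inner. The *first run* of an inner index $j$ is the maximal string of consecutive $j$'s beginning at its first occurrence in the sweep. This run is preceded and followed, within the sweep, by other indices. We call these the neighbours of $j$.

Let $J$ consist of inner indices, and let $x$ be the iterate of system $J$ at the beginning of the sweep. Write $J=\{j,j'\}$, where $j$ is chosen so that its target $y_j=\pm\varepsilon$ satisfies $y_jf(x)\le0$. Discard $J$ if $j'$ is a neighbour of $j$. This removes at most $2(m-2)$ pairs. Together with the $2m-3$ pairs containing an index which is not inner, at most $4m-7$ pairs are lost.

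Consider one of the remaining pairs. We may assume $y_j=\varepsilon$, since otherwise the signs of both $f$ and $h$ can be reversed in the argument. Let $H$ be the largest value of $|h|$ at the beginning of an $h$-step of this sweep, and put

$$N=(f+\varepsilon)_++h_-.$$

The sweep begins with an $h$-step and with $f\le0$. Thus $N\le\varepsilon+H$ initially. Before the first run of $j$, only four kinds of nonzero steps occur:

- An $f$-step from $f>-\varepsilon$ lowers $(f+\varepsilon)_+$ by its length $t$ and raises $h_-$ by at most $2t/3$.
- An $f$-step from $f<-\varepsilon$ keeps $(f+\varepsilon)_+=0$ and raises $h$.
- An $h$-step from $h<0$ lowers $h_-$ by its length $t$ and raises $f$ by at most $2t/3$.
- An $h$-step from $h>0$ keeps $h_-=0$ and lowers $f$.

None of them increases $N$. Hence $f\le H$ when the first run of $j$ begins.

If $H<\varepsilon$, this run raises $f$ by at least $\omega(\varepsilon-H)$, and so it raises $h$ by at least $\omega(\varepsilon-H)/3$. Since the run is preceded and followed by $h$-steps, $|h|\le H$ holds at both of its ends. It follows that $\omega(\varepsilon-H)\le6H$, and therefore

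$$H\ge\omega\varepsilon/7.$$

This inequality is also true if $H\ge\varepsilon$. By (2.3), the $h$-step starting at $|h|=H$ raises $\Phi$ by at least $3\omega^3\varepsilon^2/98$. With (a) this proves (2.5).

(c) Suppose that $\Phi$ stays bounded for $4m-6$ different pairs. In every sweep one of them satisfies (2.5), so that $\sum\omega_k^3<\infty$. This proves the first assertion, because $\psi$ is bounded on $U$.

Under the additional assumption, (2.3) shows that each sweep raises $\Phi$ by an amount in $[0,\pi]$. Convergence of $x^k$, hence of $\Phi(x^k)$ modulo $2\pi$, would then force $\Phi(x^k)$ to be bounded. □

The theorem covers cyclic, symmetric and almost cyclic orders, and every realization of a random control. If $\sum\omega_k^3=\infty$ and the equations are numbered uniformly at random, independently of the control, then endless winding has probability at least $1-8/m$.

Some exceptional pairs must be allowed. In a cyclic sweep with $\omega=1$, two consecutive $f$-steps act like the second one alone, so the inconsistency is not felt. For the same reason, the theorem does not extend to controls chosen with knowledge of $J$.

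## 3. Drift of Stationary Methods

A *stationary method* is an iteration $x^{k+1}=G_y(x^k)$ with $G_y=g_L\circ\dots\circ g_1$, where

$$g_l(x)=x+\omega_lZ_j(x)+(f_j(x)-y_j)^2w_l(x,y_j),\qquad j=j_l,\quad0<\omega_l<2.\tag{3.1}$$

The word $j_1,\dots,j_L$ contains every index. The functions $w_l$ are smooth, and for $u\in E$ the vector $w_l(u,0)$ lies in the span of $\nabla f_j(u)$ and $f_j''(u)\nabla f_j(u)$. Newton steps have $w_l=0$. Taylor expansion shows that relaxed exact projections and exact line searches along the gradient also have this form.

For $u\in E$ let $N_u=\operatorname{Im}F'(u)^*$, let $P_u$ be the orthogonal projection onto $\operatorname{Ker}F'(u)$, and let $n_l=\nabla f_{j_l}(u)$. The linearized sweep in $N_u$ is

$$\rho_l=(n_l,p_{l-1})-y_{j_l},\qquad t_l=-\omega_l\rho_l\|n_l\|^{-2},\qquad p_l=p_{l-1}+t_ln_l.\tag{3.2}$$

The map $p_0\to p_L$ is a strict contraction of $N_u$ (cf. [20]). Indeed, the linear part of the $l$-th step fixes the vectors orthogonal to $n_l$ and shortens all others. Hence there is exactly one solution with $p_L=p_0$. We call it the *cycle*. It is smooth in $u$ and linear in $y$. Along the cycle we define

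$$V(u,y)=P_u\sum_{l=1}^L\big[t_lf_{j_l}''(u)p_{l-1}+\rho_l^2w_l(u,0)\big].\tag{3.3}$$

This tangent vector field is quadratic in $y$.

**Lemma 3.1.** *Assume (1.1), and let $K\subset E$ be compact. There are $C,\delta>0$ and $\beta<1$ with the following property. If $s=\|x^0-u(x^0)\|+\|y\|\le\delta$, then, as long as the points $u^k=u(x^k)$ remain in $K$,*

$$\|x^k-u^k\|\le C(\beta^ks+\|y\|),\qquad\|u^{k+1}-u^k-V(u^k,y)\|\le C(\beta^ks^2+\|y\|^3).$$

*Proof.* Start a sweep at $u+p_0$, with $u\in K$ and an arbitrary small $p_0\in N_u$. Put $r=\|p_0\|+\|y\|$. The $l$-th intermediate point is $u+p_l+O(r^2)$. In the $l$-th step the gradient has the coefficient $t_l+O(r^2)$, and its tangential part is $P_uf_{j_l}''(u)p_{l-1}+O(r^2)$. Consequently,

$$P_u(G_y(u+p_0)-u)=W+O(r^3),$$

where $W$ is the right side of (3.3), evaluated along (3.2) from the given $p_0$.

For small $p\in N_u$, the nearest point map has the value $u$ and the derivative $P_u+O(\|p\|)$ at $u+p$. So the new nearest point is $u+W+O(r^3)$, and the new normal component is $p_L+O(r^2)$.

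Let $e_k$ be the distance of $x^k-u^k$ from the initial point of the cycle at $u^k$. We obtain

$$e_{k+1}\le\beta_0e_k+C(e_k+\|y\|)^2,\qquad\beta_0<1.$$

For $\beta_0<\beta<1$ and small $\delta$, induction gives $e_k\le C(\beta^ks+\|y\|^2)$. Since $W$ is quadratic in $(p_0,y)$, it differs from $V(u^k,y)$ by $O(e_k(e_k+\|y\|))$. Both estimates follow. □

We note a consequence. Suppose that $E$ is a closed curve and $V(\cdot,\eta)$ has no zero. Then, for $y=\varepsilon\eta$ with small $\varepsilon>0$, every orbit starting near $E$ eventually advances in a fixed direction by an amount of exact order $\varepsilon^2$ per sweep.

The next lemma shows that no choice of the word and the parameters makes the area of the cycle vanish identically.

**Lemma 3.2.** *Let a word containing exactly the indices 1, 2, 3 and parameters $\omega_l\in(0,2)$ be given. There are unit vectors $b_1,b_2,b_3$ spanning $R^2$ and data $\eta$ such that the cycle of the system $(b_j,p)=\eta_j$ has nonzero signed area.*

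*Proof.* Suppose that the area always vanishes. Consecutive steps with the same index combine to one step with a parameter in $(0,2)$. We may therefore assume $j_l\ne j_{l+1}$, with $l$ taken modulo $L$.

Let $v_1,v_2,v_3$ be the vertices of a triangle, and let $z_l$ be the unique periodic solution of

$$z_l=z_{l-1}+\omega_l(v_{j_l}-z_{l-1}).\tag{3.4}$$

A step of (3.4) with index $i$ has length zero if it is taken at $v_i$. Otherwise it strictly decreases the distance from $v_i$.

*For each $i$, all steps of (3.4) with index $i$ lie on one line $\ell_i$ through $v_i$.* To see this, let $\{i,j,k\}=\{1,2,3\}$. Take $b_i=b$ and $b_j=b_k=a$ with $(a,b)=1/2$, and take $\eta_i=0$, $\eta_j\ne\eta_k$. Use the coordinates $s=(b,p)$ and $q=(a^\perp,p)$. Only steps with index $i$ change $q$, and they change it by $(a^\perp,b)\Delta s$. The area is thus a nonzero multiple of

$$\sum_{j_l=i}(s_l^2-s_{l-1}^2)=-\sum_{j_l=i}\omega_l(2-\omega_l)s_{l-1}^2 .$$

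So these steps have length zero and are taken at $s=0$. Then $q$ is constant, and they are all taken at the same point $p^*$. By uniqueness of periodic solutions, $(a,p_l)$ is the image of $z_l$ under the nonconstant affine function with values $(a,p^*),\eta_j,\eta_k$ at $v_i,v_j,v_k$. Its level line through $v_i$ is the required $\ell_i$.

*The three lines are distinct.* If $\ell_1=\ell_2$, this line misses $v_3$. A step with index 3 would begin and end at the single point $\ell_1\cap\ell_3\ne v_3$, which is impossible. It follows that each $z_l$ is the unique intersection point of $\ell_{j_l}$ and $\ell_{j_{l+1}}$.

*The pattern $i,j,i$ does not occur.* Its middle step would have length zero, so that $\ell_i\cap\ell_j=v_j$. The two outer steps would then have nonzero length. The first would lead from $\ell_i\cap\ell_k$ to $v_j$, and the second would lead back. They cannot both decrease the distance from $v_i$.

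The word is therefore a repeated permutation, and $z_l$ has period 3. If one step had length zero, the three lines would be concurrent and all steps would have length zero. This is impossible since the $v_i$ are distinct. Hence (3.4) determines the $\omega_l$, and they too have period 3.

Now take pairwise independent $b_j$ and inconsistent data. The cycle has period 3, and its steps form a nontrivial relation $t_1b_{j_1}+t_2b_{j_2}+t_3b_{j_3}=0$. All three coefficients are nonzero, so the cycle runs around a nondegenerate triangle. This is a contradiction. □

**Theorem 3.3.** *Let $d\ge1$ and $m\ge2d+3$. Let the word and the parameters of a stationary method be given, and let $X$ be a bounded smooth vector field on $R^d$. Then there are a smooth $F:R^d\times R^{m-1}\to R^m$ satisfying (1.1), with $E=R^d\times\{0\}$, and a linear form $\sigma\ne0$ such that*

$$V((z,0),y)=\sigma(y)^2\,(X(z),0).$$

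*Fix $\eta$ with $\sigma(\eta)=1$, a point $z^0$ and a time $T$. Let $\dot z=X(z)$, $z(0)=z^0$. For $y=\varepsilon\eta$ and sufficiently small $\varepsilon>0$ and $\|p^0\|$, the iterates $x^k=(z^k,p^k)$ satisfy*

$$\|z^k-z(k\varepsilon^2)\|\le C(\varepsilon+\|p^0\|^2),\qquad0\le k\le T\varepsilon^{-2}.$$

*If $X$ has no zero in a compact set $K$, there is a neighbourhood of $K\times\{0\}$ in which $G_{\varepsilon\eta}$ has no fixed point for any sufficiently small $\varepsilon>0$.*

*Proof.* Regard $\mathbb C^{d+1}$, with basis $e_0,\dots,e_d$, as a subspace of $R^{m-1}$. Apply Lemma 3.2 to the steps with indices 1, 2, 3, and place $b_1,b_2,b_3$ in the plane $\Pi=\mathbb Ce_0$. Let $b_4,\dots,b_m$ be an orthonormal basis of $\Pi^\perp$.

The cycle $\hat p_l$ of the system $(b_j,p)=y_j$ has a constant component in $\Pi^\perp$. Let $A(y)$ be the signed area of its component in $\Pi$. Consistent data form a hyperplane, and adding them merely translates the cycle. Hence $2A(y)=\pm\sigma(y)^2$ with a linear form $\sigma\ne0$. Put $Y=\mp X$.

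Choose a simplex with vertices $c_0,\dots,c_d$ whose interior contains the range of $Y$. Write

$$Y(z)=\sum_\mu r_\mu(z)^2c_\mu,\qquad\sum_\mu r_\mu(z)^2=1,$$

with smooth $r_\mu>0$. Gram-Schmidt orthogonalization of $(r_0,\dots,r_d),e_1,\dots,e_d$ gives a smooth real orthogonal matrix $O(z)$ with first column $(r_\mu)$. Put

$$Q(z)=\operatorname{diag}\big(e^{\mathrm i(c_\mu,z)}\big)\,O(z)$$

on $\mathbb C^{d+1}$, and $Q(z)=I$ on its orthogonal complement. This is a simple case of the construction of universal connections [15]. Define

$$f_j(z,p)=(Q(z)b_j,p).$$

The $f_j$ satisfy a linear relation with constant coefficients, and $\partial F/\partial p$ has rank $m-1$. So (1.1) holds and $E=R^d\times\{0\}$.

The matrix $S_\alpha=Q^*\partial Q/\partial z_\alpha$ is skew, and

$$(S_\alpha e_0,\mathrm ie_0)=\sum_\mu r_\mu^2c_{\mu,\alpha}=Y_\alpha.$$

At $(z,0)$, the $z_\alpha$-component of $f_j''\cdot(0,Q\hat p)$ is $(S_\alpha b_j,\hat p)$. It vanishes for $\hat p=b_j$, so the terms $w_l$ drop out of (3.3). The cycle at $(z,0)$ is $(0,Q(z)\hat p_l)$. Its constant component contributes nothing, because the steps add up to zero. We find

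$$V_\alpha=\sum_l\big(S_\alpha(\hat p_l-\hat p_{l-1}),\hat p_{l-1}\big)=-2A(y)Y_\alpha=\sigma(y)^2X_\alpha.$$

Apply Lemma 3.1 on a compact neighbourhood of the trajectory. It shows that $z^k$ follows Euler's method for $X$ with step $\varepsilon^2$, up to errors whose sum is $O(\varepsilon+\|p^0\|^2)$. The discrete Gronwall inequality gives the estimate.

Finally, a fixed point near $K\times\{0\}$ is a constant orbit. Letting $k\to\infty$ in Lemma 3.1 gives $\|X(z)\|\le C\varepsilon$ at such a point, which is impossible for small $\varepsilon$. □

## 4. Convergence of Other Methods

The lower bound of Sect. 2 is matched by a symmetric splitting in the sense of Strang [19]. Reversing the order is not enough for second order accuracy, and the single steps must be improved as well; compare Shaw and Whalley [17].

**Theorem 4.1.** *Assume (1.1), and let $u^0\in E$. For each of the following methods there is a $\delta>0$ such that $\{x^k\}$ converges whenever $\|x^0-u^0\|+\|y\|<\delta$:*

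(a) *the symmetric midpoint method, whose $k$-th sweep consists of the steps*

$$x\to x+\tau_kZ_i\big(x+\tfrac12\tau_kZ_i(x)\big),\qquad i=1,\dots,m,m,\dots,1,$$

*where $0<\tau_k\le1$ and $\sum\tau_k^3<\infty$;*

(b) *the cyclic method (1.2) with parameter $\omega_k\in(0,2)$ in the $k$-th sweep, where $\sum\omega_k^2<\infty$;*

(c) *the simultaneous methods $x\to x+\sum\omega_iZ_i(x)$ of Hart and Motzkin [9], where $\omega_i>0$ and $\sum\omega_i<2$, and $x\to x-\omega\|F'(x)\|^{-2}F'(x)^*(F(x)-y)$ of Altman [1], where $0<\omega<2$.*

*Proof.* Let $Z=\sum Z_i$ in (a) and (b), and let $Z$ be the increment of the method in (c). In all cases $Z=-F'^*\Lambda(F-y)$ with a positive diagonal matrix $\Lambda(x)$ which is locally Lipschitz.

By the rank theorem, $F=\Psi\circ\Theta$ near $u^0$, with a submersion $\Theta$ and an immersion $\Psi$. Thus

$$Z=-\Theta'^*r,\qquad r(x)=\Psi'(\Theta(x))^*\Lambda(x)(F(x)-y).$$

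The matrices $M=\Psi'^*\Lambda\Psi'$ and $B=\Theta'\Theta'^*$, taken at $u^0$, are positive definite. Since $F(u^0)=0$,

$$r(x')-r(x)=M\Theta'(u^0)(x'-x)+o(\|x'-x\|)\qquad(x,x'\to u^0,\ y\to0).\tag{4.1}$$

The matrix $MB$ is self-adjoint and positive for the inner product $(v,Bw)$, whose norm we denote by $|\cdot|$. Its eigenvalues are the nonzero eigenvalues of $F'^*\Lambda F'$ at $u^0$. In case (c) they lie in $(0,2)$.

In (a) a single step equals $x+\tau Z_i+\frac12\tau^2Z_i'Z_i+O(\tau^3)$. Each ordered pair of different indices occurs twice in the symmetric word, so the sweep equals

$$x+2\tau Z+2\tau^2Z'Z+O(\tau^3).$$

Here $Z'Z=O(|r|)$. In (b) the sweep equals $x+\omega Z+O(\omega^2)$.

Put $(\lambda_k,d_k)=(2\tau_k,\tau_k^3)$, $(\omega_k,\omega_k^2)$ and $(1,0)$ in the three cases, and write $r_k=r(x^k)$. By (4.1), for large $k$, small $y$ and $x^{k-1}$ in a fixed small ball about $u^0$,

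$$|r_k|\le(1-c\lambda_k)|r_{k-1}|+Cd_k,\qquad\|x^k-x^{k-1}\|\le C(\lambda_k|r_{k-1}|+d_k),$$

with $c>0$. As long as the iterates stay in the ball, summation gives

$$\sum_{k>k_0}\|x^k-x^{k-1}\|\le C\Big(|r_{k_0}|+\sum_{k>k_0}d_k\Big).$$

Choose $k_0$ so that the last sum is small. For $y=0$ every step fixes $u^0$. By continuity we can then choose $\delta$ so that $\|x^{k_0}-u^0\|$ and $|r_{k_0}|$ are small. The iterates never leave the ball, and they converge. □

Part (b) has a counterpart for incremental gradient methods in [10], and part (c) has one for a Newton iteration in [21]. Part (c) shows that the two simultaneous methods treated by Meyn do tolerate small inconsistencies under (1.1).

On the system (2.4), the steps in (a) are $f$-steps and $h$-steps with $\omega_k=\tau_k-\tau_k^2/2$. So the exponent 3 in Theorem 2.3 cannot be lowered. For $\omega_k$ of order $k^{-\gamma}$ the threshold is $\gamma=1/3$. The condition in (b) is sharp as well.

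**Theorem 4.2.** *With $f,h,D$ from Sect. 2 and $\varepsilon>0$, apply the cyclic method to the four equations*

$$f=-\varepsilon,\qquad h=\varepsilon,\qquad f=\varepsilon,\qquad h=-\varepsilon.$$

*If $\omega_k\to0$ and $\sum\omega_k^2=\infty$, then $\{x^k\}$ does not converge to a point of $D$.*

*Proof.* Suppose it does. A sweep with parameter $\omega$ moves $x$ by $-2\omega(fa+hb)+O(\omega^2)$, and $\sum\omega_k=\infty$. Hence the limit satisfies $f=h=0$.

Let $\alpha$ and $\beta$ be the values of $h$ before the second and the fourth step of a late sweep. These steps change $h$ by $t=\omega(\varepsilon-\alpha)$ and $t'=-\omega(\varepsilon+\beta)$. The third step changes $h$ by $(\frac12+o(1))\omega\varepsilon$, so that $\beta-\alpha=(\frac32+o(1))\omega\varepsilon$. The total change of $h^2$ during the two $h$-steps is

$$2\omega\varepsilon(\alpha-\beta)-2\omega(\alpha^2+\beta^2)+t^2+t'^2\le-(1+o(1))\omega^2\varepsilon^2.$$

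During the sweep $\kappa$ varies by $O(\omega)$, and $\int|h|\,|dh|=o(\omega)$. By (2.2) and $\kappa\ge3$, every late sweep raises $\Phi$ by at least $\omega_k^2\varepsilon^2$. Thus $\Phi\to\infty$. But the path eventually stays in a small ball about the limit, where $\Phi$ is bounded. □

## 5. An Example from Ultrasound Tomography

We use one projection of the parallel scanning geometry in [14, Sect. 5]. Emitters and receivers are placed at $(u_l,1)$ and $(u_l,-1)$, where $u_l=(2l-7)/10$ and $1\le l\le6$. The refractive index is sought in the form $1+\sum_{\alpha=1}^4x_\alpha\phi_\alpha$. Let $T_l(x)$ be the least time of flight between the $l$-th emitter and its receiver. Applying the Kaczmarz-Newton method to such equations is the reconstruction technique of Schomberg [16], taken here without regularization.

Identify $R^4$ with $\mathbb C^2$, and put

$$a_1=a_4=(1,1),\qquad a_2=a_5=(\mathrm i,1),\qquad a_3=a_6=(0,1).$$

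Choose $\chi\in C_c^\infty(-\frac1{10},\frac1{10})$ with $\chi(v)=v$ near 0. Choose orthogonal functions $\zeta_1,\zeta_2\in C_c^\infty(-\frac12,\frac12)$ with $\int\zeta_\mu=0$ and $\int\zeta_\mu^2=2$. Define the basis by

$$\sum_\alpha x_\alpha\phi_\alpha(\xi)=\sum_{l=1}^6\chi(\xi_1-u_l)\,\beta_l'(\xi_2),\qquad\beta_l=\operatorname{Re}(a_l^*x)\,\zeta_1+\operatorname{Im}(a_l^*x)\,\zeta_2.$$

The $\phi_\alpha$ are smooth, linearly independent and supported in the unit disc.

**Theorem 5.1.** *Fix $\omega\in(0,2)$. For every $\eta\in R^6$ outside two hyperplanes and every sufficiently small $\delta>0$, the following holds.*

*The equations $T_l(x)=2-\delta^2$ have a closed curve $E_\delta$ of solutions, near which (1.1) holds with rank 3. As $\delta\to0$, the curve $\delta^{-1}E_\delta$ tends to the circle $\Gamma=\{(0,e^{\mathrm i\varphi})\}$.*

*For all sufficiently small $\varepsilon>0$, the cyclic Kaczmarz-Newton method with parameter $\omega$ and data $2-\delta^2(1+\varepsilon\eta_l)$ converges from no starting point near $E_\delta$. The iterates run around $E_\delta$ forever, and one turn eventually takes a number of sweeps of exact order $\varepsilon^{-2}$.*

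*Proof.* For small $x$, the exponential map of the medium at an emitter is $C^1$-close to the Euclidean one on a ball of radius 3. Hence the fastest ray is unique and depends smoothly on $x$. It is a graph $\xi_1=u_l+v(\xi_2)$ in the region where $\chi(v)=v$, and

$$T_l=\int_{-1}^1(1+v\beta_l')\sqrt{1+v'^2}\,d\xi_2,\qquad v(\pm1)=0.$$

Thus $T_l$ is a smooth function of $z=a_l^*x$, the same function for every $l$. In particular, $T_{l+3}=T_l$. The Euler equation gives $v'=\beta_l+O(|z|^2)$, and integration by parts yields

$$T_l=2-\tfrac12\int\beta_l^2+O(|z|^3)=2-|z|^2+O(|z|^3).$$

The method is unaffected by scaling the equations, or all unknowns by a common factor. We may therefore consider

$$f_l^\delta(x)=\delta^{-2}(2-T_l(\delta x))-1$$

with data $\varepsilon\eta$. As $\delta\to0$, these functions tend to $f_l(x)=|a_l^*x|^2-1$ in $C^2$ on bounded sets. The $f_l$ vanish on $\Gamma$, and the gradients of the first three are independent there. The implicit function theorem provides $E_\delta$, and $f_{l+3}^\delta=f_l^\delta$ gives constant rank 3.

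We compute $V$ for the limiting system. Differentiating $\nabla f_l(e^{\mathrm i\varphi}u)=e^{\mathrm i\varphi}\nabla f_l(u)$ gives $f_l''(u)\,\mathrm iu=\mathrm i\nabla f_l(u)$. Hence

$$(V(u,\eta),\mathrm iu)=\sum_l\big(p_{l-1},\mathrm i(p_l-p_{l-1})\big).$$

By symmetry this number is the same for all $u\in\Gamma$. At $u=(0,1)$ the gradients are $2a_l$, and closure of the cycle requires $t_{l+3}=-t_l$. The second complex coordinate of the cycle is real and contributes nothing. The first runs through a rectangle with sides $2t_1$ and $2\mathrm it_2$. Therefore

$$(V(u,\eta),\mathrm iu)=-8t_1t_2.$$

The numbers $t_1$ and $t_2$ are linear forms in $\eta$. Neither form is zero: each equation is used once, so (3.2) supplies data for any prescribed $t_1,t_2,t_3$.

If $t_1t_2\ne0$, then $V(\cdot,\eta)$ has no zero on $\Gamma$. It depends continuously on the first and second derivatives of the three distinct functions, so it has no zero on $\delta^{-1}E_\delta$ for small $\delta$. The consequence noted after Lemma 3.1 completes the proof. □

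Since $E_\delta$ is close to a circle about the origin, the reconstructed contrast passes repeatedly from one image to nearly its negative and back. This happens in media arbitrarily close to the homogeneous one.

The basis was designed for this purpose, and we make no claim about the bilinear elements used in [14]. The computations reported there were stopped after three cycles. By Lemma 3.1, the drift during a fixed number of sweeps is only of second order under (1.1). The lower bounds concern what happens when the iteration is continued.
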